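# Optimal Anytime Test-Utility Regret for Worst-Class Recall without Label Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online classification scored by the smallest per-class recall, in the protocol of Kotłowski, Wydmuch and Dembczyński. The data are i.i.d. and the number of classes is fixed. The learner receives exact conditional probabilities, whose law has a bounded density that is continuous and positive inside the simplex. For every such distribution, the best Expected Test Utility (ETU) regret that can be guaranteed at all large horizons $n$ without label feedback is $(\kappa+o(1))n^{-3/4}$, where $\kappa$ is given by a Riccati equation. The lower bound holds even if the distribution is known, and one algorithm attains it without this knowledge.

Such fast rates conflict with the Population Utility (PU) regret of the decision rule in use. For $\alpha_1>1/2$, an anytime learner without labels can have ETU regret $O(n^{-\alpha_1})$ and last-iterate PU regret $O(n^{-\alpha_2})$ if and only if $\alpha_1\le 3/4$ and $\alpha_1+2\alpha_2\le 3/2$. A known horizon reduces the ETU regret to $\tilde O(1/n)$, and label feedback makes it negative for large $n$.

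## 1 Introduction

A classifier that has to serve every class is often judged by its lowest per-class recall. This score is a nonlinear function of the confusion matrix, so there are two ways to optimize it. The Population Utility (PU) objective applies the score to the expected confusion matrix of a classifier. The Expected Test Utility (ETU) objective applies it to a finite test set and then averages over the labels [Ye et al., 2012, Dembczyński et al., 2017].

Kotłowski et al. [2026] combine both objectives in one online protocol. For linear-fractional utilities and exact conditional probabilities, their algorithm SOLO has ETU and PU regret $O(n^{-1/2})$. It has three attractive properties. It is *anytime*, meaning that it does not use the horizon. It can be *label-oblivious*, meaning that it never reads a label. Its PU guarantee holds for the *last iterate*, the rule it is currently using. Their ETU bounds, including those for smooth concave utilities, come from comparing the learner with the optimal PU value.

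We determine how far guarantees of this kind can go for worst-class recall, whose binary version is the metric "Min" in their Table 3. It is a minimum of linear-fractional utilities, and it is concave when the class frequencies are fixed. It has a kink at the optimum, so neither of their analyses covers it.

The answer depends on a feature of the ETU benchmark that a comparison with the PU value discards: the benchmark does not see the labels either. Informally, label noise moves the class counts by about $\sqrt n$ and smooths the kink at that scale. An imbalance of $s\le\sqrt n$ examples between classes then costs only $s^2/n^{3/2}$. To hold the imbalance at $s$, the learner must keep tilting its rule by about $1/s$. The tilt costs $1/s^2$ in ETU regret and $1/s$ in PU regret. The two ETU costs are equal at $s=n^{3/8}$.

**Our contribution.** We prove that this balance is optimal and compute its constant. The following results assume exact conditional probabilities and the density condition in Assumption 2.1.

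| Learner | ETU regret |
|---|---|
| Label-oblivious, anytime | $(\kappa+o(1))n^{-3/4}$, optimal in the limit superior |
| The same, with last-iterate PU regret $O(n^{-1/2})$ | not $o(n^{-1/2})$ |
| Label-oblivious, known horizon | $O(n^{-1}\log^5 n)$ |
| Label-adaptive, anytime | $-(\beta+o(1))n^{-1/2}$ is attainable |

The constants $\kappa,\beta>0$ are explicit functions of the distribution. We also find the whole frontier of exponents between the first two rows. Finally, we show that the ETU benchmark lies $\beta/\sqrt n+\tilde O(1/n)$ below the PU value. For label-oblivious learners, using the PU value as a comparator therefore loses a polynomial factor.

**Related work.** The general online bounds for non-smooth concave utilities are $\tilde O(n^{-1/2})$ [Agrawal and Devanur, 2015, Kotłowski et al., 2024]. They need no density assumption. Under regularity conditions similar to ours, online allocation admits nearly logarithmic cumulative regret, also with max-min regularizers [Li and Ye, 2022, Ma et al., 2022]. There the horizon is known and the outcomes that enter the objective are observed. Our known-horizon theorem is an analogue with unobserved outcomes, and we use it mainly to evaluate the benchmark.

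The closest precedent for our trade-off is the conflict between learning and decision-making found by Gao et al. [2024, 2025] in online linear programming. They show that the subgradient method with step size of order $1/t$ cannot beat the square-root rate polynomially. They then obtain average regret $O(n^{-2/3})$ by running a faster decision process around an accurate dual estimate. Our algorithm borrows this separation. Our lower bounds apply to all label-oblivious algorithms. Inverse-square trade-offs between backlog and excess cost are also known in queueing [Berry and Gallager, 2002]. The objectives in these works are not smoothed by unobserved noise, which is what produces the exponent $3/4$ here.

Our tools are classical: a safety stock as in the newsvendor problem, the verification argument of linear-quadratic control [Kalman, 1960], Stein's method [Götze, 1991], and drift analysis [Hajek, 1982].

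## 2 Problem setup

There are $m\ge2$ classes. The pairs $(x_t,y_t)$ are drawn i.i.d. from $\mathbb P$, with one-hot labels $y_t$. Let $\eta(x)=\mathbb E[y\mid x]$, $p=\mathbb E[\eta(x)]$ and $r_j(x)=\eta_j(x)/p_j$. The learner can evaluate $\eta$. The following assumption is in force throughout.

**Assumption 2.1.** The law of $\eta(x)$ has a bounded density on the probability simplex, and this density is continuous and positive on the relative interior.

Examples are the uniform law and the softmax of nondegenerate Gaussian scores.

At round $t$ the learner holds a possibly randomized classifier $h_t$ and predicts a class $\hat y_t\sim h_t(x_t)$. The classifier is determined by the history $\mathcal F_{t-1}$. For a *label-oblivious* learner, the history consists of past inputs, past predictions and an independent seed. For a *label-adaptive* learner it also contains past labels. An *anytime* learner is a single sequence $(h_t)_{t\ge1}$ used for all horizons.

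**Utility metric.** For a confusion matrix $\mathbf C$ with rows indexed by the true class, let
$$\psi(\mathbf C)=\min_j\frac{\mathbf C_{jj}}{\sum_l\mathbf C_{jl}},\qquad 0/0:=0 .$$
We write $\mathbf C_n$ for the empirical confusion matrix after $n$ rounds. A classifier $h$ has population recalls $\rho_j(h)=\mathbb E[r_j(x)\mathbf 1\{h(x)=j\}]$.

**ETU and PU regret.** The optimal PU value is $\lambda^\star=\max_h\min_j\rho_j(h)$. The ETU benchmark $\psi^\star_{\rm ETU}(x^n)$ is the maximum of $\mathbb E[\psi(\mathbf C_n)\mid x^n]$ over prediction sequences chosen from the inputs $x^n=(x_1,\dots,x_n)$. Following Kotłowski et al. [2026], and returning the last iterate as in their Theorem 4.3, we set
$$R_n^{\rm ETU}=\mathbb E\,\psi^\star_{\rm ETU}(x^n)-\mathbb E\,\psi(\mathbf C_n),\qquad R_n^{\rm PU}=\lambda^\star-\mathbb E\min_j\rho_j(h_{n+1}).$$

**Constants of the distribution.** Let $\Pi$ be the orthogonal projection onto $\mathcal T=\{v\in\mathbb R^m:\sum_jv_j=0\}$. The matrices below act on $\mathcal T$. Lemmas B.1 and B.2 show that they are well defined and positive definite.

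Let $h_w(x)=\arg\max_jw_jr_j(x)$, with ties broken by index, and let
$$\Phi(w)=\mathbb E\max_jw_jr_j(x)=\max_h\,w\cdot\rho(h).$$
Let $w^\star$ minimize $\Phi$ on the simplex. Put $h^\star=h_{w^\star}$ and $H=\Pi\nabla^2\Phi(w^\star)\Pi$.

Predicting class $k$ has an input effect $\xi$ and a label effect $\zeta$ on the recalls:
$$\xi_j(x,k)=r_j(x)\big(\mathbf 1\{k=j\}-\lambda^\star\big),\qquad \zeta_j(x,y,k)=\frac{y_j-\eta_j(x)}{p_j}\big(\mathbf 1\{k=j\}-\lambda^\star\big).$$
Let $\Sigma_x$ and $\Sigma_y$ be the covariances of $\Pi\xi(x,h^\star(x))$ and $\Pi\zeta(x,y,h^\star(x))$.

The cost of an imbalance $z$ and its smoothed version are
$$e(z)=w^\star\cdot z-\min_jz_j,\qquad \Gamma(z)=\mathbb E\,e(z+N),\quad N\sim\mathcal N(0,\Sigma_y).$$
Let $z^\star$ minimize $\Gamma$ on $\mathcal T$, and let $Q$ be the Hessian of $\Gamma$ there. Let $S$ be the positive definite solution of the Riccati equation $SHS=Q$. Our two constants are
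$$\beta=\Gamma(z^\star),\qquad \kappa=\operatorname{tr}(S\Sigma_x).$$

For example, take $m=2$ with $\eta_1(x)$ uniform on $[0,1]$. Then $\lambda^\star=3/4$, $H=1$, $\Sigma_x=7/24$, $\Sigma_y=1/12$ and $Q=\sqrt{12/\pi}$. Hence $\beta=(12\pi)^{-1/2}$ and $\kappa=\frac7{24}(12/\pi)^{1/4}\approx0.408$.

## 3 The ETU Benchmark

**Theorem 3.1 (The gap between the benchmarks).**
$$\mathbb E\,\psi^\star_{\rm ETU}(x^n)=\lambda^\star-\frac{\beta}{\sqrt n}+O\Big(\frac{\log^5n}{n}\Big).$$

No label-oblivious learner beats the ETU benchmark. Each one therefore stays $\Omega(n^{-1/2})$ below $\lambda^\star$, and faster rates need a finer description of the regret.

Let $d(x,k)=\max_jw^\star_jr_j(x)-w_k^\star r_k(x)\ge0$ and $g(z)=\Gamma(z^\star+z)-\beta\ge0$. For any prediction sequence define
$$Z_t=\sum_{s\le t}\xi(x_s,\hat y_s),\qquad Y_t=\Pi Z_t-\sqrt t\,z^\star,$$
$$L_n=\sum_{t\le n}\mathbb E\,d(x_t,\hat y_t),\qquad K_n=\sqrt n\;\mathbb E\,g(Y_n/\sqrt n),\qquad J_n=L_n+K_n .$$
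The term $L_n$ charges for disagreeing with $h^\star$. The term $K_n$ charges for ending away from the ideal imbalance $\sqrt n\,z^\star$.

**Proposition 3.2 (ETU regret as a control cost).** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that every label-oblivious learner satisfies, for all $n\ge2$,*
$$\big|nR_n^{\rm ETU}-J_n\big|\le\varepsilon J_n+C_\varepsilon\log^5n .$$

## 4 Lower Bounds

Both lower bounds hold for each fixed distribution satisfying Assumption 2.1. In particular, the learner may know $\mathbb P$.

**Theorem 4.1 (Anytime ETU lower bound).** *Every anytime label-oblivious learner satisfies*
$$\limsup_{n\to\infty}\,n^{3/4}R_n^{\rm ETU}\ge\kappa .$$

A learner can do better at a horizon chosen in advance (Theorem 5.3). It cannot improve the order on average over a window of horizons.

**Theorem 4.2 (ETU–PU trade-off).** *There are $c>0$ and $n_0$, depending only on $\mathbb P$, with the following property. Take any label-oblivious learner and any $n\ge n_0$. Let $\bar R^{\rm ETU}$ and $\bar R^{\rm PU}$ be the averages of $R_t^{\rm ETU}$ and $R_t^{\rm PU}$ over $n\le t<2n$, for one and the same sequence $(h_t)$. Then*
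$$\bar R^{\rm ETU}\ge c\,n^{-3/4}\qquad\text{and}\qquad \bar R^{\rm ETU}\ge c\min\Big\{n^{-1/2},\ \frac{n^{-3/2}}{(\bar R^{\rm PU})^2}\Big\}.$$

Thus a last-iterate PU guarantee of order $n^{-1/2}$, like that of SOLO, forces ETU regret $\Omega(n^{-1/2})$ on average over each window. This applies even to the learner that always uses $h^\star$.

## 5 A Matching Algorithm

Offset Recall Balancing (ORB) estimates $w^\star$ and adds a correction that pushes $Y_t$ toward zero. After $t$ rounds it computes the following quantities from the inputs.

- The prior estimate is $\hat p=\frac1t\sum_{s\le t}\eta(x_s)$. Put $\hat r_j=\eta_j/\hat p_j$, $\hat h_w(x)=\arg\max_jw_j\hat r_j(x)$ and $\hat\rho_j(w)=\frac1t\sum_{s\le t}\hat r_j(x_s)\mathbf 1\{\hat h_w(x_s)=j\}$.
- The vector $\hat w$ minimizes the convex function $\hat\Phi(w)=\frac1t\sum_{s\le t}\max_jw_j\hat r_j(x_s)$ on the simplex, and $\hat\lambda=\hat\Phi(\hat w)$.
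- The matrix $\hat\Sigma_y$ is the average over $s\le t$ of $\operatorname{Cov}_{y\sim\eta(x_s)}\Pi\zeta(x_s,y,\hat h_{\hat w}(x_s))$, with $(\hat p,\hat\lambda)$ in place of $(p,\lambda^\star)$.
- The pair $(\hat z,\hat Q)$ is obtained from $(\hat w,\hat\Sigma_y)$ as $(z^\star,Q)$ is from $(w^\star,\Sigma_y)$.
- The matrix $\hat H$ is the symmetrized matrix of difference quotients of $\Pi\hat\rho$ at $\hat w$, with step $t^{-1/4}$ along an orthonormal basis of $\mathcal T$. The positive definite matrix $\hat S$ solves $\hat S\hat H\hat S=\hat Q$.

If $\hat z$ or $\hat S$ is undefined, we use $0$ or the identity. Let $\operatorname{clip}_b$ denote projection onto the Euclidean ball of radius $b$.

> **Algorithm 1** ORB with parameter $a\in(1/2,1)$
>
> Choose $h_1$ arbitrarily. For $t=1,2,\dots$:
> 1. Observe $x_t$, predict $\hat y_t=h_t(x_t)$, and update the estimates.
> 2. Set $\hat Y_t=\Pi\big(\sum_{s\le t}\hat r_j(x_s)\mathbf 1\{\hat y_s=j\}\big)_{j\le m}-\sqrt t\,\hat z$.
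> 3. Set $v_t=-\frac12t^{-a}\,\hat S\operatorname{clip}_{b_t}(\hat Y_t)$, where $b_t=t^{a/2}\log^2t$.
> 4. Set $h_{t+1}=\hat h_{\hat w+v_t}$.

ORB is anytime and label-oblivious, and it does not know the input distribution.

**Theorem 5.1 (Regret of ORB).** *For every $a\in(1/2,1)$,*
$$R_n^{\rm ETU}=(\kappa+o(1))\Big(\frac{n^{-a}}{8(1-a)}+\frac{n^{a-3/2}}2\Big),\qquad R_n^{\rm PU}=O(n^{-a/2}).$$
*In particular, $a=3/4$ gives $n^{3/4}R_n^{\rm ETU}\to\kappa$.*

**Corollary 5.2 (The frontier).** *Let $\alpha_1>1/2$ and $\alpha_2\ge0$. Some anytime label-oblivious learner has $R_n^{\rm ETU}=O(n^{-\alpha_1})$ and $R_n^{\rm PU}=O(n^{-\alpha_2})$ if and only if $\alpha_1\le3/4$ and $\alpha_1+2\alpha_2\le3/2$.*

Necessity follows from Theorem 4.2. Sufficiency follows from Theorem 5.1 with $a=3/2-\alpha_1$. The trade-off concerns the rule in use. The uncorrected rule $\hat h_{\hat w}$, if returned separately, has PU regret $O(n^{-1/2}\log n)$ by Lemma C.1.

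The next two results show that Theorem 4.1 needs both of its restrictions on the learner.

**Theorem 5.3 (Known horizon).** *Given $n$, replace step 3 by $v_t=0$ for $t<n/2$ and by*
$$v_t=-\gamma_t\frac{\hat Y_t}{|\hat Y_t|},\qquad\gamma_t=\frac{\log^2n}{\sqrt{n-t+\sqrt n}},\qquad n/2\le t<n,$$
*with $v_t=0$ if $\hat Y_t=0$. This label-oblivious learner has $R_n^{\rm ETU}=O(n^{-1}\log^5n)$.*

**Theorem 5.4 (Label feedback).** *In step 2, let $\hat Y_t$ be $t\Pi$ applied to the vector of observed recalls. For every $a\in(1/2,1)$, this anytime label-adaptive learner has*
$$R_n^{\rm ETU}=-(\beta+o(1))n^{-1/2},\qquad R_n^{\rm PU}=O(n^{-a/2}).$$

## 6 Conclusion

For worst-class recall under Assumption 2.1, the ETU regret of an anytime label-oblivious learner can be brought down to $(\kappa+o(1))n^{-3/4}$ and no further. Every polynomial gain over $n^{-1/2}$ is paid for in the PU regret of the last iterate. Label feedback removes this conflict at the level of exponents, so the two feedback models behave very differently for this metric.

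The results are asymptotic for a fixed distribution and a fixed number of classes, and they use exact conditional probabilities. ORB stores past probability vectors, whereas SOLO keeps one scalar. We leave open the optimal rates for distributions with atoms and for other non-smooth utilities.

## A Notation

We write $|\cdot|$ for the Euclidean and Frobenius norms. Positive constants $c,C$ may change between lines. They depend only on $\mathbb P$ and on fixed parameters such as $a$. Put $\delta_t=t^{-1/2}\log t$.

An event indexed by $t$ holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(t^{-A})$ for every $A$. Such events hold simultaneously for all $t\in[n^{1/4},n]$, w.o.p. in $n$. All variables whose expectations we take are polynomially bounded, so the failure events contribute negligibly. Asymptotic bounds asserted w.o.p. are uniform on the event in question.

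For a classifier $h$, define
$$\ell(h)=\mathbb E\,d(x,h(x)),\qquad u(h)=\Pi\rho(h),$$
and abbreviate $\ell_t=\ell(h_t)$ and $u_t=u(h_t)$. For an online learner, $L_n=\sum_{t\le n}\mathbb E\ell_t$. We also write $\zeta_t=\zeta(x_t,y_t,\hat y_t)$ and $W_t=Z_t+\sum_{s\le t}\zeta_s$.

A prediction sequence is *blind* if it is conditionally independent of the labels given $x^n$. Both label-oblivious predictions and the ETU-optimal predictions are blind.

## B Auxiliary Facts

**Lemma B.1 (The population optimum).**

(a) *On $(0,\infty)^m$, $\Phi$ is $C^2$ and $\nabla\Phi(w)=\rho(h_w)$. Its Hessian is positive definite on $\mathcal T$.*

(b) *The minimizer $w^\star$ is unique and has positive entries. Moreover $\rho(h^\star)=\lambda^\star\mathbf 1$, $\Phi(w^\star)=\lambda^\star$ and $1/m<\lambda^\star<1$.*

(c) *If $x$ has the input law and $k$ is any random class, then $\mathbb P(k\ne h^\star(x))\le C\sqrt{\mathbb E\,d(x,k)}$.*

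(d) *$\Sigma_x$ and $\Sigma_y$ are positive definite on $\mathcal T$.*

*Proof.* (a) For nonzero $w\ge0$, the maximum of $w_jr_j$ is almost surely attained once. Hence $\Phi$ is differentiable at $w$, with gradient $\rho(h_w)$.

For $w>0$, $\rho_i(h_w)$ is the distribution function of $(r_j/r_i)_{j\ne i}$ given class $i$, evaluated at $(w_i/w_j)_{j\ne i}$. The map $\eta\mapsto s=(\eta_j/\eta_i)_{j\ne i}$ has an inverse with Jacobian $(1+\sum_js_j)^{-m}$. The ratio vector therefore has a bounded, continuous, positive density on $(0,\infty)^{m-1}$. By dominated convergence, its distribution function is $C^1$ there, with positive partial derivatives.

So $\Phi$ is $C^2$ and $\partial_{ij}\Phi<0$ for $i\ne j$. Homogeneity gives $\nabla^2\Phi(w)w=0$, and hence
$$v^\top\nabla^2\Phi(w)v=\sum_{i<j}|\partial_{ij}\Phi(w)|\,w_iw_j\Big(\frac{v_i}{w_i}-\frac{v_j}{w_j}\Big)^2. \tag{1}$$
This vanishes only on multiples of $w$, and the only such vector in $\mathcal T$ is $0$.

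(b) At a minimizer $w$, first-order optimality gives $\rho_j(h_w)\ge w\cdot\rho(h_w)=\Phi(w)>0$ for every $j$. If $w_j=0$ then $\rho_j(h_w)=0$, so all entries of $w$ are positive. All these inequalities are then equalities, and (a) gives uniqueness.

Every $h$ satisfies $\min_j\rho_j(h)\le w^\star\cdot\rho(h)\le\Phi(w^\star)$, with equality for $h^\star$. Thus $\lambda^\star=\Phi(w^\star)$. The maximum of the numbers $w^\star_jr_j$ almost surely exceeds their average, whose mean is $1/m$. Finally, $\lambda^\star<1$ because every class is predicted with positive probability and $\eta>0$ almost surely.

(c) The density is bounded, so the two largest values of $w_j^\star r_j(x)$ are within $s$ of each other with probability at most $Cs$. Hence $\mathbb P(k\ne h^\star(x))\le Cs+\mathbb E\,d(x,k)/s$. Optimize over $s$.

(d) Let $v\in\mathcal T$ and $f_j=v_j/p_j$. If $v^\top\Sigma_xv=0$, the linear form $\sum_j\eta_jf_j(\mathbf 1\{j=1\}-\lambda^\star)$ vanishes almost everywhere on the region where $h^\star=1$. This region has positive measure, so $f=0$.

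If $v^\top\Sigma_yv=0$, then for each $k$ the number $f_j(\mathbf 1\{j=k\}-\lambda^\star)$ does not depend on $j$. That is, $(1-\lambda^\star)f_k=-\lambda^\star f_j$ for $j\ne k$. Adding the equation with $j,k$ exchanged gives $f_j+f_k=0$. This forces $f=0$ when $m\ge3$. When $m=2$ it gives $(1-2\lambda^\star)f_k=0$, and $\lambda^\star>1/2$. □

We record some consequences. The function $e$ is convex and positively homogeneous, and $e(z)=e(\Pi z)$. Since $w^\star>0$, we have $c|\Pi z|\le e(z)\le C|\Pi z|$. Since $\ell(h)=\lambda^\star-w^\star\cdot\rho(h)$ and $u(h^\star)=0$,
$$\lambda^\star-\min_j\rho_j(h)=\ell(h)+e(u(h)),\qquad |u(h)|\le C\sqrt{\ell(h)}. \tag{2}$$
For an online learner, the increment $\Delta_{t+1}=Y_{t+1}-Y_t$ is bounded. By (b) and (c),
$$\mu_t:=\mathbb E[\Delta_{t+1}\mid\mathcal F_t]=u_{t+1}+O(t^{-1/2}),\qquad \mathbb E[\Delta_{t+1}\Delta_{t+1}^\top\mid\mathcal F_t]=\Sigma_x+O\big(\sqrt{\ell_{t+1}}+t^{-1/2}\big). \tag{3}$$

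**Lemma B.2 (The smoothed kink).** *On $\mathcal T$, the function $\Gamma$ is smooth, has a positive definite Hessian, and has a unique minimizer. The pair $(z^\star,Q)$ is locally a smooth function of $(w^\star,\Sigma_y)$. Also $\beta>0$, $g(z)=\frac12z^\top Qz+o(|z|^2)$ as $z\to0$, and $g(z)\ge c\min\{|z|^2,|z|\}$ on $\mathcal T$.*

*Proof.* Gaussian convolution makes $\Gamma$ jointly smooth in $z$ and the covariance, and $\Gamma$ is affine in the weights. On $\mathbb R^m$,
$$\partial_i\Gamma(z)=w_i^\star-\mathbb P(N_i-N_j\le z_j-z_i\text{ for all }j\ne i).$$
The vector $(N_i-N_j)_{j\ne i}$ is a nondegenerate Gaussian. The Hessian therefore has negative off-diagonal entries, and it annihilates $\mathbf 1$. As in (1), it is positive definite on $\mathcal T$.

Jensen's inequality gives $\Gamma\ge e$, so the minimum is attained. It is positive because $e(z^\star+N)>0$ almost surely. The remaining claims follow from the implicit function theorem, Taylor's theorem and convexity. □

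**Lemma B.3 (Normal approximation).** *Let $X$ be a sum of $n\ge2$ independent centered vectors $X_t\in\mathcal T$, with $|X_t|\le C$ and $\operatorname{Cov}X\succeq cnI$. Let $X'$ be a centered Gaussian vector with the same covariance. Then $|\mathbb Ef(X)-\mathbb Ef(X')|\le C'\log n$ for every $1$-Lipschitz $f$.*

*Proof.* This is the usual interpolation argument. Put $f_s(z)=\mathbb Ef(z+\sqrt sX')$ and $F(s)=\mathbb Ef_s(\sqrt{1-s}\,X)$. Placing one derivative on $f$ and two on the Gaussian density shows that the third derivatives of $f_s$ are $O(1/(sn))$. By the heat equation,
$$F'(s)=\frac12\sum_t\mathbb E\Big[\operatorname{tr}\big(\operatorname{Cov}(X_t)\nabla^2f_s\big)-\frac{X_t\cdot\nabla f_s}{\sqrt{1-s}}\Big],$$
with derivatives evaluated at $\sqrt{1-s}\,X$.

Expand the $t$-th summand around $\sqrt{1-s}\,(X-X_t)$, which is independent of $X_t$. The gradient term has mean zero, the two Hessian terms cancel in expectation, and the remainder is $O(1/(sn))$. Hence $F'(s)=O(1/s)$. Since $F(1/n)-F(0)=O(1)$, integrating over $[1/n,1]$ finishes the proof. □

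**Lemma B.4 (Expansion of the expected utility).** *For blind predictions, and also for the predictions of any label-adaptive learner,*
$$n\big(\lambda^\star-\mathbb E\psi(\mathbf C_n)\big)=(1+O(\delta_n))\big(L_n+\mathbb E\,e(W_n)\big)+O(\log n). \tag{4}$$
*For blind predictions,*
$$n\big(\lambda^\star-\mathbb E\psi(\mathbf C_n)\big)=\beta\sqrt n+J_n+O\big((1+\sqrt{J_n})\log n\big). \tag{5}$$
*The implied constants do not depend on the predictions.*

*Proof.* Let $n_j=\sum_ty_{tj}$. Since $W_{n,j}=\sum_ty_{tj}(\mathbf 1\{\hat y_t=j\}-\lambda^\star)/p_j$, the observed recall of class $j$ satisfies
$$n(\text{recall}_j-\lambda^\star)=\frac{np_j}{n_j}\,W_{n,j}. \tag{6}$$
By Hoeffding's inequality, all factors $np_j/n_j$ are $1+O(\delta_n)$ w.o.p. The maps $z\mapsto z\pm\delta|z|$ are increasing for $\delta<1$. These factors therefore change the minimum coordinate by $O(\delta_n)|\min_jW_{n,j}|$.

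Now $-\min_jW_{n,j}=e(W_n)-w^\star\cdot W_n$, and
$$-w^\star\cdot W_n=\sum_td(x_t,\hat y_t)-\sum_tw^\star\cdot\xi(x_t,h^\star(x_t))-\sum_tw^\star\cdot\zeta_t .$$
In both cases of the lemma, the last two sums have mean zero and variance $O(n)$. Thus $-\min_jW_{n,j}$ has mean $L_n+\mathbb E\,e(W_n)$, and its mean absolute value exceeds this by $O(\sqrt n)$. This proves (4).

For blind predictions, condition on all inputs and predictions. The vectors $\Pi\zeta_t$ are then independent, bounded and centered. Call their average covariance $\Sigma_{y,n}$. If all predictions agreed with $h^\star$, this would be an average of bounded i.i.d. matrices with mean $\Sigma_y$. By Lemma B.1(c) and Cauchy–Schwarz, the expected number of disagreements is at most $C\sqrt{nL_n}$. Hence
$$\sqrt n\;\mathbb E|\Sigma_{y,n}-\Sigma_y|\le C(1+\sqrt{L_n}).$$

We claim that the conditional mean of $e(W_n)$ differs from $\sqrt n\,\Gamma(\Pi Z_n/\sqrt n)=\mathbb E_N\,e(Z_n+\sqrt nN)$ by at most
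$$C\log n+C\sqrt n\,|\Sigma_{y,n}-\Sigma_y|.$$
If $\Sigma_{y,n}\succeq\Sigma_y/2$, this follows from Lemma B.3, because the matrix square root is Lipschitz on such matrices. Otherwise $|\Sigma_{y,n}-\Sigma_y|\ge c$, and both quantities are within $C\sqrt n$ of $e(Z_n)$.

Taking expectations gives $\mathbb E\,e(W_n)=\beta\sqrt n+K_n+O(\log n+\sqrt{L_n})$. Substitute this into (4). Since $J_n\le Cn$, we have $\delta_nJ_n\le C\sqrt{J_n}\log n$, and (5) follows. □

**Lemma B.5 (Excursions).** *Fix a positive definite $A$ and let $\|z\|=\sqrt{z^\top Az}$. For any online learner, the following holds w.o.p. in $n$. For every $k<n$ such that $Y_t\ne0$ for all $k<t<n$,*
$$\|Y_n\|\le\|Y_k\|+C\sqrt{n-k}\,\log n+\sum_{k<t<n}\frac{Y_t^\top A\mu_t+C}{\|Y_t\|}.$$

*Proof.* The step from $k$ to $k+1$ is bounded. For later steps, concavity of the square root gives
$$\|Y_{t+1}\|\le\|Y_t\|+\frac{Y_t^\top A\Delta_{t+1}+C}{\|Y_t\|}.$$
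The variables $Y_t^\top A(\Delta_{t+1}-\mu_t)/\|Y_t\|$, taken to be zero when $Y_t=0$, are bounded martingale differences. Apply Azuma's inequality and a union bound over $k$. □

## C The ETU Benchmark: Proofs

Equation (5) bounds the benchmark from above. The known-horizon learner of Theorem 5.3 will bound it from below, so we first analyze the estimates of Section 5.

### C.1 Accuracy of the estimates

**Lemma C.1.** *Suppose $h_{t+1}=\hat h_{\hat w+v_t}$ with $v_t\in\mathcal T$. The following hold w.o.p. in $t$, uniformly over the choice of the corrections.*

(a) *The errors of $\hat p$, $\hat w$ and $\hat z$ are $O(\delta_t)$, and $\hat S=S+o(1)$.*

(b) *If $|v_t|\le c$, there is $v\in\mathcal T$ with $|v-v_t|\le C\delta_t$ such that $u_{t+1}=Hv+o(|v|)$ and $\ell_{t+1}=\frac12v^\top Hv+o(|v|^2)$. Here the remainders refer to $v\to0$.*

(c) *If $\sum_{s\le t}\ell_s\le C\sqrt t$, then $|\hat Y_t-Y_t|\le C'(\delta_t|Y_t|+\log^2t)$.*

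*Proof.* (a) Hoeffding's inequality handles $\hat p$. For a family of sets with VC dimension $D$, all empirical probabilities are within $\epsilon$ of the true ones, except with probability $8(t+1)^D\exp(-t\epsilon^2/32)$ [Devroye et al., 1996, Chapters 12–13]. Apply this with $\epsilon=\delta_t$ to intersections of $m$ half-spaces in $\eta$, and write $\eta_j=\int_0^1\mathbf 1\{\eta_j>s\}\,ds$.

We have $\hat h_w=h_{w'}$ with $w_j'=w_jp_j/\hat p_j$, and $\nabla\Phi$ is locally Lipschitz. It follows that
$$|\hat\rho(w)-\nabla\Phi(w)|\le C\delta_t \tag{7}$$
uniformly on a fixed neighborhood of $w^\star$.

The vector $\hat\rho(w)$ is a subgradient of $\hat\Phi$ at $w$. Take $v\in\mathcal T$ with $|v|=C_1\delta_t$, where $C_1$ is a large constant. Then
$$v\cdot\hat\rho(w^\star+v)\ge c|v|^2-C\delta_t|v|>0.$$
So $\hat\Phi$ increases along the ray beyond $w^\star+v$, and $|\hat w-w^\star|\le C_1\delta_t$. By (7), $\hat\lambda=\hat w\cdot\hat\rho(\hat w)=\lambda^\star+O(\delta_t)$.

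The rules $\hat h_{\hat w}$ and $h^\star$ differ only where the two largest values of $w_j^\star r_j$ are within $C\delta_t$. By the density bound and Hoeffding's inequality, this set has empirical mass $O(\delta_t)$. Hence $\hat\Sigma_y=\Sigma_y+O(\delta_t)$, and Lemma B.2 gives the same accuracy for $\hat z$ and $\hat Q$.

Finally, (7) and continuity of $\nabla^2\Phi$ give $\hat H=H+o(1)+O(t^{1/4}\delta_t)$. The matrix $S=H^{-1/2}(H^{1/2}QH^{1/2})^{1/2}H^{-1/2}$ is continuous in $(H,Q)$.

(b) Normalize the weights $(\hat w+v_t)_jp_j/\hat p_j$ to sum to one. This gives $h_{t+1}=h_{w^\star+v}$ with $v=v_t+O(\delta_t)$. Now apply Taylor's theorem to
$$u_{t+1}=\Pi\nabla\Phi(w^\star+v),\qquad \ell_{t+1}=\lambda^\star-\Phi(w^\star+v)+v\cdot\nabla\Phi(w^\star+v).$$

(c) Since $\sum_{s\le t}\hat r_j(x_s)=t$,
$$\sum_{s\le t}\hat r_j(x_s)\mathbf 1\{\hat y_s=j\}=t\lambda^\star+\frac{p_j}{\hat p_j}Z_{t,j}.$$
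Thus $|\hat Y_t-Y_t|\le C\delta_t|Z_t|+C\log t$. The process $w^\star\cdot Z_t+\sum_{s\le t}\ell_s$ is a martingale with bounded increments. By Azuma's inequality and the hypothesis,
$$|Z_t|\le C\big(|\Pi Z_t|+|w^\star\cdot Z_t|\big)\le C\big(|Y_t|+\sqrt t\log t\big).\qquad\square$$

### C.2 Proofs of Theorems 3.1 and 5.3 and Proposition 3.2

Consider the learner of Theorem 5.3. Its corrections are uniformly $o(1)$ as $n\to\infty$. By Lemma C.1(b), $\ell_{t+1}\le C(|v_t|^2+\delta_t^2)$ w.o.p. Summing gives $L_n=O(\log^5n)$. Bounding the first $n^{1/4}$ terms by one also verifies the hypothesis of Lemma C.1(c), w.o.p. for all $t\in[n/2,n]$.

Let $t_0=\lceil n/2\rceil$. For $t<t_0$ we have $\mu_t=O(\delta_t)$ w.o.p., so Azuma's inequality gives $|Y_{t_0}|\le C\sqrt n\log n$ w.o.p. Put
$$B_t=C_0\sqrt{n-t+\sqrt n}\,\log n,$$
with $C_0$ large enough that $|Y_{t_0}|\le B_{t_0}$ on this event.

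Suppose $t_0\le t<n$ and $|Y_t|>B_t$. Then $\hat Y_t=Y_t+o(|Y_t|)$. Both $\delta_t$ and $1/B_t$ are $o(\gamma_t)$. By (3) and Lemma C.1(b), $\mu_t=Hv_t+o(\gamma_t)$, so
$$\frac{Y_t\cdot\mu_t+C}{|Y_t|}\le-c\gamma_t.$$
Let $k$ be the last time in $[t_0,n]$ with $|Y_k|\le B_k$, and let $j=n-k$. If $j\ge1$, Lemma B.5 with $A=I$ gives
$$|Y_n|\le C\sqrt{j+\sqrt n}\,\log n-\frac{c(j-1)\log^2n}{\sqrt{j+\sqrt n}} .$$
For large $n$, the right side is negative whenever $j>\sqrt n$. Hence $j\le\sqrt n$ and $|Y_n|\le Cn^{1/4}\log n$ w.o.p. This gives $K_n=O(\log^2n)$.

This learner thus has $J_n=O(\log^5n)$. By (5), its expected utility is at least $\lambda^\star-\beta/\sqrt n-Cn^{-1}\log^5n$, and the benchmark is at least as large.

Conversely, apply (5) to the ETU-optimal predictions. For every $J\ge0$ we have $J-C(1+\sqrt J)\log n\ge-C'\log^2n$. So the benchmark is at most $\lambda^\star-\beta/\sqrt n+C'n^{-1}\log^2n$. This proves Theorems 3.1 and 5.3.

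Combining (5) with Theorem 3.1 gives, for every label-oblivious learner,
$$|nR_n^{\rm ETU}-J_n|\le C\big(\sqrt{J_n}\log n+\log^5n\big).$$
Proposition 3.2 follows from the AM–GM inequality. □

## D Lower Bounds: Proofs

### D.1 A bounded potential

Write $\mathcal AV=\frac12\operatorname{tr}(\Sigma_x\nabla^2V)$. We truncate the Riccati potential $z^\top Sz$, so that no assumption on the tails of $Y_t$ is needed.

**Lemma D.1.** *For each $\theta\in(0,1)$ there are a smooth $V:\mathcal T\to\mathbb R$, constant outside a ball, and $M<\infty$ such that $G(z)=\min\{\frac12z^\top Qz,M\}$ satisfies*
$$\mathcal AV-\tfrac18\nabla V^\top H\nabla V+G\ge\theta\kappa\quad\text{on }\mathcal T. \tag{8}$$
*For this $V$, every online learner and all $s,t\ge1$ satisfy*
$$\mathbb E\big[V(Y_{t+1}/s)-V(Y_t/s)\mid\mathcal F_t\big]=\frac{\nabla V\cdot u_{t+1}}s+\frac{\mathcal AV}{s^2}+O\Big(\frac1{s\sqrt t}+\frac{\sqrt{\ell_{t+1}}}{s^2}+\frac1{s^3}\Big), \tag{9}$$
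*with derivatives evaluated at $Y_t/s$.*

*Proof.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $q(z)=z^\top Sz$ and
$$V(z)=\theta\int_0^{q(z)}\chi(b/R)\,db.$$
Let $M$ be the maximum of $\frac12z^\top Qz$ on $\{q\le2R\}$. Using $SHS=Q$, we get
$$\tfrac18\nabla V^\top H\nabla V=\tfrac12\theta^2\chi(q/R)^2\,z^\top Qz,\qquad \mathcal AV=\theta\kappa\,\chi(q/R)+\frac{2\theta}R\chi'(q/R)\,z^\top S\Sigma_xSz .$$
On $\{q\le R\}$, (8) is immediate. On $\{R<q\le2R\}$, its left side is at least $c(1-\theta^2)R-C$, with $c,C$ independent of $R$. On $\{q>2R\}$, it equals $G\ge cR$. A large $R$ therefore gives (8).

Equation (9) follows from (3) and a second-order Taylor expansion, because the first three derivatives of $V$ are bounded. □

### D.2 Proof of Theorem 4.1

Let $\kappa'=\limsup_n n^{3/4}R_n^{\rm ETU}$, which we may assume finite. By Proposition 3.2,
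$$J_t\le(\kappa'+o(1))\,t^{1/4}. \tag{10}$$
Fix $\theta\in(0,1)$ and take $V,G$ from Lemma D.1. At time $t$ use the scale $s=t^{3/8}$, and set $V_t=\mathbb EV(Y_t/t^{3/8})$.

*The cost of steering.* Every $v\in\mathcal T$ and every classifier $h$ satisfy
$$\Phi(w^\star+v)\ge(w^\star+v)\cdot\rho(h)=\lambda^\star-\ell(h)+v\cdot u(h).$$
Choose $v=-\nabla V/(4s)$ and expand $\Phi$ to second order. Since $\nabla V$ is bounded, we obtain uniformly
$$\frac{\nabla V\cdot u_{t+1}}{s}+4\ell_{t+1}\ge-\frac{\nabla V^\top H\nabla V}{8s^2}-o(s^{-2}). \tag{11}$$

*The cost of imbalance.* Uniformly in $z\in\mathcal T$,
$$\sqrt t\,g(t^{-1/8}z)\ge(1-o(1))\,t^{1/4}G(z).$$
On the ellipsoid $\frac12z^\top Qz\le M$ this is Taylor's theorem. Outside it, $G$ is constant and $g$ is nondecreasing along rays from the origin. Hence
$$s^{-2}\,\mathbb EG(Y_t/s)\le(1+o(1))\,K_t/t. \tag{12}$$

*One step.* In (9), the term $1/(s\sqrt t)$ is $o(s^{-2})$, and $s^{-2}\sqrt{\ell_{t+1}}\le\ell_{t+1}/s+s^{-3}$. Changing the scale from $t^{3/8}$ to $(t+1)^{3/8}$ changes the potential by $O(1/t)=o(s^{-2})$, because $z\cdot\nabla V(z)$ is bounded. Combining (8), (9), (11) and (12) gives
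$$V_{t+1}-V_t+(1+o(1))\Big(4\,\mathbb E\ell_{t+1}+\frac{K_t}t\Big)\ge(\theta\kappa-o(1))\,t^{-3/4}. \tag{13}$$

*Summation.* Multiply (13) by $t^{-1/4}$ and sum over $t\le n$. Since $V$ is bounded and the weights decrease, the potential terms contribute $O(1)$. Summation by parts and (10) give
$$\sum_{t\le n}4t^{-1/4}(L_{t+1}-L_t)=\sum_{t\le n}t^{-5/4}L_t+O(1).$$
By (10), the sums involving $L_t$ and $K_t$ are $O(\log n)$. Their terms are nonnegative, so the $o(1)$ factors contribute $o(\log n)$. We conclude that
$$\sum_{t\le n}t^{-5/4}J_t\ge(\theta\kappa-o(1))\log n .$$
By (10), the left side is at most $(\kappa'+o(1))\log n$. Hence $\kappa'\ge\theta\kappa$, and we let $\theta\to1$. □

### D.3 Proof of Theorem 4.2

Let $\bar J$ be the average of $J_t$ over $n\le t<2n$. Let $\mathcal I$ consist of the first $\lfloor n/2\rfloor$ of these times. Let $\bar\ell$ and $\bar u$ be the averages of $\mathbb E\ell_{t+1}$ and $\mathbb E|u_{t+1}|$ over $t\in\mathcal I$.

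Every later time in the window has $J_t\ge|\mathcal I|\,\bar\ell$. Together with (2), this gives
$$\bar u\le C\bar R^{\rm PU},\qquad \bar u^2\le C\bar\ell\le C'\bar J/n. \tag{14}$$
We claim that
$$\bar J\ge c\min\Big\{\sqrt n,\ \frac1{\sqrt n\,\bar u^2}\Big\}. \tag{15}$$
We may assume $\bar J\le\sqrt n$. Then $\bar u$ and $\sqrt{\bar\ell}$ are $O(n^{-1/4})$.

Take $V,G$ from Lemma D.1 with $\theta=1/2$, so that $G\ge\kappa/2-\mathcal AV$. Use the fixed scale $s=\epsilon\min\{\sqrt n,1/\bar u\}$, which is at least $c\epsilon n^{1/4}$. Take expectations in (9), average over $\mathcal I$, and multiply by $s^2$. The left side telescopes, and we obtain
$$\frac1{|\mathcal I|}\sum_{t\in \mathcal I}\mathbb EG(Y_t/s)\ge\frac\kappa2-C\Big(\frac{s^2}n+s\bar u+\frac s{\sqrt n}+\sqrt{\bar\ell}+\frac1s\Big)\ge\frac\kappa4 .$$
The last step holds for a small constant $\epsilon\le1$ and all $n\ge n_0$.

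Since $s\le\sqrt n$, Lemma B.2 gives, for $t\in\mathcal I$,
$$K_t\ge c\,\mathbb E\min\{|Y_t|^2/\sqrt t,\ |Y_t|\}\ge c'\frac{s^2}{\sqrt n}\,\mathbb EG(Y_t/s).$$
Averaging proves (15).

Substituting the second part of (14) into (15) gives $\bar J\ge cn^{1/4}$. The logarithmic error in Proposition 3.2 is therefore negligible, and $\bar R^{\rm ETU}\ge c\bar J/n$ for large $n$. This proves the first bound of the theorem. The second follows from (15) and the first part of (14). □

## E A Matching Algorithm: Proofs

### E.1 Proof of Theorem 5.1

By Lemma C.1(a), $|v_t|\le Ct^{-a/2}\log^2t$ w.o.p. Part (b) then gives, w.o.p.,
$$\sum_{s\le t}\ell_s\le C(t^{1/4}+t^{1-a}\log^4t)\le C'\sqrt t,$$
so part (c) applies. Since $a<1$, we also have $\delta_t=o(t^{-a/2})$.

*Clipping is rarely active.* Use the norm $\|z\|=\sqrt{z^\top Sz}$ and set $B=n^{a/2}\log n$. Work on the event that the conclusions of Lemma C.1 hold for all $t\in[n^{1/4},n]$.

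Suppose $\|Y_t\|>B$ at such a time. Then $\hat Y_t=Y_t+o(|Y_t|)$, so $v_t$ is a positive multiple of $-SY_t+o(|Y_t|)$. Moreover,
$$|v_t|\ge ct^{-a}\min\{b_t,B\}\ge c\,t^{-a/2}\log t.$$
Hence $\mu_t=Hv_t+o(|v_t|)$. Since $SHS$ is positive definite,
$$\frac{Y_t^\top S\mu_t+C}{\|Y_t\|}\le-c|v_t|+\frac CB\le-c'n^{-a/2}\log n .$$
At time $\lceil n^{1/4}\rceil$ we have $\|Y_t\|\le Cn^{1/4}\le B$. Let $k\le n$ be the last time with $\|Y_k\|\le B$, and let $j=n-k$. Lemma B.5 gives, w.o.p.,
$$\|Y_n\|\le B+C\sqrt j\log n-c'(j-1)n^{-a/2}\log n\le C'n^{a/2}\log n. \tag{16}$$
Consequently, w.o.p. in $t$, we have $\hat Y_t=Y_t+O(\log^2t)$ and $|\hat Y_t|\le b_t$. Lemma C.1 and (3) now give, w.o.p.,
$$\mu_t=-\tfrac12t^{-a}HSY_t+o\big(t^{-a}|Y_t|+t^{-a/2}\big), \tag{17}$$
$$\ell_{t+1}=\tfrac18t^{-2a}\,Y_t^\top QY_t+o\big(t^{-2a}|Y_t|^2+t^{-a}\big). \tag{18}$$
The expansion (17) also holds for $u_{t+1}$.

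*The second moment.* Let $\Omega_t=\mathbb E[Y_tY_t^\top]$. By (3) and (17),
$$\Omega_{t+1}=\Omega_t-\tfrac12t^{-a}(HS\Omega_t+\Omega_tSH)+\Sigma_x+o(1+t^{-a}|\Omega_t|).$$
Put $A=\frac12S^{1/2}HS^{1/2}$. The operator $E\mapsto AE+EA$ is self-adjoint and positive definite for the Frobenius inner product. Conjugating by $S^{1/2}$ therefore shows that there is a unique $\Omega_\infty$ with
$$\tfrac12(HS\Omega_\infty+\Omega_\infty SH)=\Sigma_x. \tag{19}$$
The error $E_t=S^{1/2}(\Omega_t-t^a\Omega_\infty)S^{1/2}$ satisfies
$$E_{t+1}=E_t-t^{-a}(AE_t+E_tA)+o(1+t^{-a}|E_t|).$$
So $|E_{t+1}|\le(1-ct^{-a})|E_t|+o(1)$ for large $t$. For each $\epsilon>0$, the positive part of $|E_t|-\epsilon t^a$ eventually contracts by the factor $1-ct^{-a}$ at every step. Hence $\Omega_t=t^a(\Omega_\infty+o(1))$.

*The regrets.* Multiplying (19) by $S$ and taking traces gives $\operatorname{tr}(Q\Omega_\infty)=\kappa$. By (18), $\mathbb E\ell_{t+1}=(\kappa/8+o(1))t^{-a}$. By (16), $Y_n/\sqrt n=o(1)$ w.o.p., so the quadratic expansion of $g$ applies. Therefore
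$$L_n=\frac{\kappa+o(1)}{8(1-a)}\,n^{1-a},\qquad K_n=\frac{\kappa+o(1)}2\,n^{a-1/2}.$$
Proposition 3.2 gives the ETU regret. Finally, (2) and (17) give
$$R_n^{\rm PU}\le\mathbb E\ell_{n+1}+C\,\mathbb E|u_{n+1}|=O(n^{-a/2}).\qquad\square$$

### E.2 Proof of Theorem 5.4

Include the labels in $\mathcal F_t$ and redefine $Y_t=\Pi W_t$. We check that the facts used in Section E.1 still hold.

The increments of $W_t$ are bounded and have the same conditional mean as those of $Z_t$. So (3) holds with $\Sigma_x+\Sigma_y$ in place of $\Sigma_x$, and Lemma B.5 is unchanged. Parts (a) and (b) of Lemma C.1 do not involve $Y_t$. By (6) and Hoeffding's inequality, the new statistic satisfies $|\hat Y_t-Y_t|\le C\delta_t|W_t|$ w.o.p. The proof of Lemma C.1(c) therefore applies with $W_t$ in place of $Z_t$.

The argument of Section E.1 now gives $\mathbb E|\Pi W_n|^2=O(n^a)$, $L_n=O(n^{1-a})$ and $R_n^{\rm PU}=O(n^{-a/2})$. By (4),
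$$\lambda^\star-\mathbb E\psi(\mathbf C_n)=O(n^{-a}+n^{a/2-1})=o(n^{-1/2}).$$
Together with Theorem 3.1, this gives $R_n^{\rm ETU}=-(\beta+o(1))n^{-1/2}$. □
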